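\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fbar}{\overline{\mathbb{F}}}
\newcommand{\nm}{\mathsf{nmExt}}
\newcommand{\Guess}{\mathsf{Guess}}
\newcommand{\adv}{\mathcal{A}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\hinf}{H_\infty}
\newcommand{\eps}{\varepsilon}

\title{Weak Non-Malleability of the Chor--Goldreich Extractor\\
at Every Entropy Rate over Prime Fields}
\author{Claude}
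\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first explicit non-malleable extractor, due to Dodis, Li, Wooley and Zuckerman, is a function of Chor and Goldreich whose one-bit version is the quadratic character $\chi(x+y)$. Their analysis needs entropy rate above $1/2$, and they left open what happens at lower rates. Over a field of square order, an adversary can almost always copy the output at rate $1/2$.

We show that over a prime field there is no such attack at any positive entropy rate. For every $0<\delta\le 1/2$ and every large prime $p$, the Legendre symbol of $x+y$ is a non-malleable extractor for rate $\delta$ with error $1/2-2^{-O(1/\delta)}$. This error is bounded away from the trivial value $1/2$, but it is not small, and obtaining small error remains open. More generally, let $n=\log p$ and let $2^m$ divide $p-1$. If the source has min-entropy $k$ with $C\sqrt{mn}\le k\le n/2$, then every attempt to predict the last bit of the $m$-bit output from the seed and the whole tampered output fails with probability at least $2^{-O(mn/k)}$.

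In terms of character sums, we prove that for every $\eta>0$ there is $c>0$ with the following property. If $\calS\subseteq\F_p$ and $1\le|\calS|\le\sqrt p$, then all but $O_\eta(p^{1+\eta}/|\calS|)$ elements $y$ satisfy $|\sum_{s\in\calS}\chi(s+y)\chi(s+z)|\le(1-c)|\calS|$ for every $z\ne y$. The proof uses the polynomial method, and builds on recent work of Cochrane on Paley cliques.
\end{abstract}

\section{Introduction}

Dodis and Wichs \cite{DW09} defined non-malleable extractors in order to carry out privacy amplification \cite{BBR88} against an active adversary. Alice and Bob hold a weak secret $X$. Alice sends a seed $Y$, Eve replaces it by a different seed $\adv(Y)$, and each party applies an extractor to $X$ and the seed that it holds. The protocol is safe if Bob's output tells Eve nothing about Alice's.

\smallskip\noindent
{\bf Notation.} Logarithms are binary. The min-entropy of $X$ is $\hinf(X)=-\log\max_x\Pr[X=x]$. We write $W\approx_\eps Z$ when $W$ and $Z$ are within statistical distance $\eps$, and $U_M$ for an independent uniform element of $\mathbb{Z}_M$. A source on $\F_q$ has entropy rate $\hinf(X)/\log q$.

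\begin{definition}[\cite{DW09}]
A function $\nm:\F_q\times\F_q\to\mathbb{Z}_M$ is a \emph{$(k,\eps)$-non-malleable extractor} if
\[
(\nm(X,Y),\nm(X,\adv(Y)),Y)\approx_\eps(U_M,\nm(X,\adv(Y)),Y)
\]
whenever $\hinf(X)\ge k$, the seed $Y$ is uniform and independent of $X$, and $\adv:\F_q\to\F_q$ has no fixed point.
\end{definition}

The first explicit example was found by Dodis, Li, Wooley and Zuckerman \cite{DLWZ14}. Let $g$ generate $\F_q^\times$, and let $M=2^m$ divide $q-1$. They analyzed the function
\begin{equation}\label{eq:def}
\nm(x,y)=\log_g(x+y)\bmod M
\end{equation}
of Chor and Goldreich \cite{CG88}. (We give it the value $0$ when $x+y=0$.) For $m=1$ this is the quadratic character of $x+y$, also called the Paley graph extractor. Using Weil's bound, they showed that \eqref{eq:def} is non-malleable, with exponentially small error, at every entropy rate above $1/2$. They ended by asking for non-malleable extractors below rate $1/2$, and remarked that \eqref{eq:def} itself might be one.

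Other constructions have since settled the general question, but to our knowledge nothing has been proved about the non-malleability of \eqref{eq:def} below rate $1/2$. There is a good reason for this. Suppose that $q$ is a square, that $X$ is uniform on the subfield of order $\sqrt q$, and that Eve applies the automorphism $y\mapsto y^{\sqrt q}$. Then Alice's bit equals Bob's (Proposition~\ref{prop:subfield}). Weil's bound holds in every finite field, so by itself it cannot rule out that Eve predicts the output with probability $1-o(1)$.

We rule this out over prime fields. The result holds at every positive entropy rate, and even for min-entropy as small as a constant times $\sqrt{\log p}$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $p$ be a prime, let $n=\log p$, let $M=2^m\ge2$ divide $p-1$, and let $\nm$ be the function \eqref{eq:def} on $\F_p$. Suppose that $C\sqrt{mn}\le k\le n/2$. Let $X$ and $Y$ be independent, with $\hinf(X)\ge k$ and $\hinf(Y)\ge n-k/4$, and let $\adv$ have no fixed point. Then for every function $\Guess$,
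\[
\Pr\bigl[\Guess\bigl(Y,\nm(X,\adv(Y))\bigr)=\nm(X,Y)\bmod 2\bigr]\le 1-2^{-Cmn/k}.
\]
\end{theorem}

For one output bit, unpredictability is the same thing as non-malleability.

\begin{corollary}\label{cor:onebit}
For every $0<\delta\le1/2$ and every sufficiently large prime $p$, the Legendre symbol of $x+y$ is a $(\delta\log p,\ 1/2-2^{-C/\delta})$-non-malleable extractor.
\end{corollary}

We call this \emph{weak} non-malleability, because the error is a constant near $1/2$. It answers the question of \cite{DLWZ14} only in part. Privacy amplification needs small error, which we do not obtain for a single source. The error does become small if several independent sources share the seed.

\begin{corollary}\label{cor:xor}
Let $p$ be an odd prime, $n=\log p$, and $C\sqrt n\le k\le n/2$. For sources $(X_1,\dots,X_r)$ consisting of independent elements of $\F_p$ of min-entropy at least $k$ each, the XOR of the one-bit outputs $\nm(x_i,y)$ is non-malleable with error at most $(1-2^{-Cn/k})^r+r2^{-k/4}$.
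\end{corollary}

The same argument gives a character sum estimate.

\begin{theorem}\label{thm:charsum}
For every $\eta>0$ there is $c>0$ such that the following holds. Let $p$ be an odd prime, let $\chi$ be the Legendre symbol, and let $\calS\subseteq\F_p$ satisfy $1\le|\calS|\le\sqrt p$. Then all but $O_\eta(p^{1+\eta}/|\calS|)$ elements $y\in\F_p$ satisfy
\[
\max_{z\ne y}\Bigl|\sum_{s\in\calS}\chi(s+y)\chi(s+z)\Bigr|\le(1-c)|\calS|.
\]
\end{theorem}

Thus for $p^\delta\le|\calS|\le\sqrt p$ and large $p$, we save a constant factor in $\sum_y|\sum_{s\in\calS}\chi(s+y)\chi(s+\adv(y))|$, with no structural assumption on $\calS$ or on the fixed-point-free map $\adv$. The bound $11^{1/4}p^{5/4}|\calS|^{1/2}$ proved for this sum in \cite{DLWZ14} is trivial throughout that range.

\medskip\noindent{\bf Related work.}
Cohen, Raz and Segev \cite{CRS14} obtained short seeds at rate above $1/2$, and Li \cite{Li12} went slightly below $1/2$ with a different function. Chattopadhyay, Goyal and Li \cite{CGL16} reached polylogarithmic min-entropy. Li later gave asymptotically optimal seeded non-malleable extractors \cite{Li23}, and two-source ones for every constant rate \cite{Li26}. These constructions have far better error than we prove here. Our contribution concerns the particular function \eqref{eq:def} and its character sums.

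The closest work on the number-theoretic side concerns the sums $\sum_{a\in A,b\in B}\chi(a+b)$. Hanson and Petridis \cite{HP21} used Stepanov's method \cite{Ste69} to gain a constant factor on the square-root bound for Paley cliques. Cochrane \cite{Coc26} recently broke the square-root barrier, showing that over $\F_p$ the sum is strictly smaller than $|A||B|$ in absolute value once $|A|,|B|\ge10p^{2/5}$.

We take a central idea from \cite{Coc26}. Cochrane indexes his auxiliary functions by a two-dimensional grid and multiplies them by low-degree polynomials in the grid variables. A first-order differential identity then shows that each new derivative adds few dimensions. Our Lemma~\ref{lem:small} is this observation for a grid of any dimension. His non-vanishing argument, like ours, combines a local analysis at the singular points with the Wronskian bound of Guruswami and Kopparty \cite{GK16}.

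We add three ingredients. A rank estimate for grids of arbitrary dimension lets $\calS$ be small. A two-variable argument with very unequal multiplicities handles an arbitrary $\adv$. Finally, a tensor version of the error locators of Reed--Solomon decoding handles a constant fraction of wrong predictions.

\medskip\noindent{\bf Organization.}
Section~\ref{sec:overview} gives an overview, and Section~\ref{sec:prelim} collects standard facts. In Section~\ref{sec:ext} we deduce the results above from a bound on the number of predictable seeds. Section~\ref{sec:seeds} proves that bound, using a rank estimate which is proved in Section~\ref{sec:rank}.

\section{Overview of the Proof}\label{sec:overview}

Consider the Legendre symbol, which we view as the polynomial $x^t$ with $t=(p-1)/2$. Suppose at first that Eve is always right. That is, for many seeds $y$ there is $z\ne y$ with $(s+y)^t=(s+z)^t$ for all $s$ in the support $\calS$ of the source. For $|\calS|=p^\delta$, a high moment and Weil's bound show that there are $O_\delta(p)$ such pairs. We need $o(p)$.

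Choose disjoint blocks $B_1,\dots,B_L\subseteq\calS$, each of size $Qe$. Here $Q$ is a large constant and $Q^L$ is about $p/e$, so $e$ is nearly as large as $|\calS|$. Let $\calG$ be the space of polynomials in $\ba=(a_1,\dots,a_L)$ of degree less than $e$ in each variable. To each $y$ attach the space
\[
\calG\cdot\prod_{l}(y+a_l)^t
\]
of functions on the grid $B_1\times\dots\times B_L$. Our assumption says that $y$ and $z$ receive the same space.

This space moves slowly with $y$, since each differentiation enlarges it by only an $O(L/e)$ fraction of $\dim\calG$. We can therefore take $J=p^{1-\eta}$ derivatives and still stay inside a small subspace of the functions on the grid. Using coefficients orthogonal to that subspace, we build polynomials $F(u,v)$ of degree about $p$. At each of Eve's pairs $(y,z)$, they vanish to order $e$ in $u$ and to order $J$ in $v$. By B\'ezout's theorem, all but about $p^2/(eJ)\approx p^{1+\eta}/|\calS|$ of the pairs lie on a curve of degree about $p/J$. Such a curve must be allowed for, because the diagonal $z=y$ satisfies every hypothesis that we have used. But its degree is small, so Weil's bound disposes of all its other components.

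The main difficulty is to show that the polynomials $F$ are not zero. For this we prove that a $10^{-L}$ fraction of the vectors from which they are built are linearly independent. The proof is by induction on $L$. It repeatedly divides by integers of size comparable to $p$, and so has no analogue in a field with a large subfield.

It remains to let Eve err on a small constant fraction of $\calS$. In each coordinate, most polynomials of degree less than $e$ can be chosen to vanish on her errors. In the resulting product basis of $\calG$, almost every element has only a few factors that fail to do so. We enlarge the small subspace so that it contains arbitrary functions of those few coordinates. The part of $\calG$ that we give up is then much smaller than the rank guaranteed by the linear independence.

\section{Preliminaries}\label{sec:prelim}

From now on $p$ is an odd prime and $\F=\F_p$, with algebraic closure $\Fbar$. Implied constants are absolute unless a subscript says otherwise.

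\subsection{Probability distributions}

For an integer $K$, every source of min-entropy at least $\log K$ is a convex combination of uniform distributions on sets of size $K$ \cite{CG88}. If $R$ is a bit and $Z$ is any random variable, then the statistical distance between $(R,Z)$ and $(U_2,Z)$ equals $\max_G\Pr[G(Z)=R]-1/2$.

\subsection{Character sums on curves}

All multiplicative characters, including the trivial one, take the value $0$ at $0$. We use Weil's bound in the following form.

\begin{lemma}[\cite{Wei48,Per69}]\label{lem:weil}
Let $\mathcal X$ be a smooth, projective, absolutely irreducible curve of genus $\mathfrak g$ over $\F$, and let $\omega$ be a multiplicative character of $\F$. Suppose that $f\in\F(\mathcal X)^\times$ has $\nu$ distinct zeros and poles over $\Fbar$, and that the order of one of them is not divisible by the order of $\omega$. Then $|\sum_P\omega(f(P))|\le(2\mathfrak g-2+\nu)\sqrt p$, where $P$ runs over the $\F$-points that are neither zeros nor poles.
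\end{lemma}

\subsection{Derivatives and Wronskians}

We write $\partial$ for the usual derivative and $\partial^{(i)}$ for the $i$th Hasse derivative. If $f_1,\dots,f_d\in\F[u]$ are linearly independent and have degree less than $p$, then their Wronskian $\det(\partial^{i-1}f_j)$ is nonzero. Indeed, we may assume that the degrees are distinct, and then the leading coefficient is a nonzero multiple of the Vandermonde determinant of the degrees.

Vectors in $\F[u]^d$ are \emph{reduced} if their leading coefficient vectors are linearly independent over $\F$. For reduced vectors $\kappa_i$ and polynomials $c_i$, one has $\deg\sum c_i\kappa_i=\max(\deg c_i+\deg\kappa_i)$. Every submodule of $\F[u]^d$ has a reduced basis: take a basis with the least sum of degrees.

\subsection{Intersections of plane curves}

Fix a point $(y,z)$, and give $u-y$ and $v-z$ positive integer weights $w_1$ and $w_2$. The \emph{weighted order} of a polynomial is the least weight of a monomial in its expansion at that point.

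\begin{lemma}\label{lem:mult}
If coprime polynomials in $\Fbar[u,v]$ have weighted orders $o_1$ and $o_2$ at a point, then their intersection multiplicity there is at least $o_1o_2/(w_1w_2)$.
\end{lemma}

\begin{proof}
For $w_1=w_2=1$ this is standard \cite[Section 3.3]{Ful89}. In general, substitute $u-y=u_1^{w_1}$ and $v-z=v_1^{w_2}$. This turns weighted orders into ordinary ones. It multiplies the intersection multiplicity by $w_1w_2$, because the new power series ring is free of rank $w_1w_2$ over the old one.
\end{proof}

\section{The Non-Malleable Extractor}\label{sec:ext}

Let $\psi$ be a nontrivial multiplicative character of $\F$, let $\chi$ be a character of order $M\ge2$, and let $\calS\subseteq\F$.

\begin{definition}
A pair $(y,z)\in\F^2$ with $y\ne z$ is \emph{$c$-predictable} if there is a function $\Psi$ such that
\[
\psi(s+y)=\Psi(\chi(s+z))
\]
for all but at most $c|\calS|$ elements $s\in\calS$. A seed $y$ is \emph{$c$-predictable} if $(y,z)$ is $c$-predictable for some $z\ne y$.
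\end{definition}

All our results come from the following theorem, which is proved in Section~\ref{sec:seeds}.

\begin{theorem}\label{thm:seeds}
There is an absolute constant $C_0$ such that, whenever $1\le|\calS|\le\sqrt p$ and $Q\ge500$ is an integer, the number of $Q^{-3}$-predictable seeds is at most
\[
C_0\,Q^8\,p^{\,1+100\log M/\log Q}\,/\,|\calS|.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The probability in question is linear in the distribution of $X$. So we may take $X$ uniform on a set $\calS$ of size $\lfloor2^k\rfloor\le\sqrt p$. Let $\psi$ be the Legendre symbol, let $\chi$ have order $M$, and put $Q=2^{\lceil400mn/k\rceil}$. Then $p^{100m/\log Q}\le2^{k/4}$. If $C^2\ge12800$, we also have $Q^8\le2^{8+k/4}$. By Theorem~\ref{thm:seeds}, the number of $Q^{-3}$-predictable seeds is at most
\begin{equation}\label{eq:badseeds}
2^9C_0\,2^{-k/2}p.
\end{equation}
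Hence $Y$ is one of them with probability at most $2^9C_02^{-k/4}$, which is at most $1/2$ when $C$ is large.

Fix any other seed $y$, and let $z=\adv(y)$. The value $\nm(s,z)$ is a function of $\chi(s+z)$. For $s\ne-y$, the parity of $\nm(s,y)$ determines and is determined by $\psi(s+y)$. The guess is therefore wrong for more than $Q^{-3}|\calS|-1$ elements of $\calS$, and this is at least $Q^{-3}|\calS|/2$ when $C$ is large. Altogether it is wrong with probability at least $Q^{-3}/4\ge2^{-Cmn/k}$.
\end{proof}

Corollary~\ref{cor:onebit} is the case $m=1$, $k=\delta n$, with $Y$ uniform.

\begin{proof}[Proof of Corollary~\ref{cor:xor}]
By convexity, take each $X_i$ uniform on a set of size $\lfloor2^k\rfloor$, and choose $Q$ as above. By \eqref{eq:badseeds}, all but an $r2^{-k/4}$ fraction of seeds are $Q^{-3}$-predictable for none of these sets. Fix such a seed $y$, and put $R_i=\nm(X_i,y)$ and $R_i'=\nm(X_i,\adv(y))$. Each of the guesses $0,1,R_i',1-R_i'$ for $R_i$ fails with probability at least $Q^{-3}/2$. So the means of $(-1)^{R_i}$ and $(-1)^{R_i+R_i'}$ are at most $1-Q^{-3}$ in absolute value.

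Let $R$ and $R'$ be the XORs of the $R_i$ and of the $R_i'$. By independence, the means of $(-1)^R$ and $(-1)^{R+R'}$ are at most $(1-Q^{-3})^r$ in absolute value. This bounds the advantage of every guess for $R$ given $R'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:charsum}]
Take $\psi=\chi$ and $M=2$. Choose $Q\ge500$ with $100/\log Q\le\eta$, and put $c=Q^{-3}$. If the sum exceeds $(1-c)|\calS|$ in absolute value, then more than $(1-c)|\calS|$ of its terms have the same sign. In that case $(y,z)$ is $c$-predictable, and Theorem~\ref{thm:seeds} applies.
\end{proof}

The following simple observation shows that some assumption on the field is needed.

\begin{proposition}\label{prop:subfield}
Let $q$ be odd, and let $\F_{q_0}$ be a proper subfield of $\F_q$. Then the quadratic character of $x+y$ is not a $(\log q_0,\eps)$-non-malleable extractor for any $\eps<1/2-q_0/q$.
\end{proposition}

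\begin{proof}
Let $X$ be uniform on $\F_{q_0}$. Put $\adv(y)=y^{q_0}$ for $y\notin\F_{q_0}$, and $\adv(y)=y+1$ otherwise. In the first case $X+\adv(y)=(X+y)^{q_0}$, so the two outputs are equal.
\end{proof}

\section{A Bound on Predictable Seeds}\label{sec:seeds}

We now prove Theorem~\ref{thm:seeds}. Let $\Gamma$ contain one $Q^{-3}$-predictable pair $(y,z)$ for each $Q^{-3}$-predictable seed $y$. The formal variable $u$ will stand for $y$, and $v$ for $z$.

\subsection{Parameters}

Put
\[
L_0=\lfloor\log p/\log Q\rfloor,\qquad \Lambda=Q^2(2^{24}M)^{L_0}.
\]
Since $2^{24}M\le M^{25}$, it suffices to prove that
\begin{equation}\label{eq:goal}
|\Gamma|=O(\Lambda^4p/|\calS|).
\end{equation}
This is trivial unless $\Lambda\le|\calS|\le\sqrt p$, which we assume. In particular $L_0\ge4$. Let $e=\lfloor|\calS|/(QL_0)\rfloor$, so that $e\ge|\calS|/(2QL_0)>8L_0$. Let $L$ be the integer with
\begin{equation}\label{eq:L}
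p/(4Q)<8eQ^L\le p/4.
\end{equation}
Then $L\le L_0$. Since $e\le\sqrt p/Q$, we have $Q^{L+1}>\sqrt p$, and so $L\ge2$ and $L_0\le3L$. Hence
\begin{equation}\label{eq:S}
LQe\le|\calS|\le6LQe.
\end{equation}
Choose disjoint sets $B_1,\dots,B_L\subseteq\calS$ of size $Qe$, and let $\Omega=B_1\times\dots\times B_L$. Let $\ell$ be the least integer with $Q^\ell\ge500^L$. Then $1\le\ell\le L$ and $Q^\ell<Q\cdot500^L$. Put
\[
J=\lfloor p/\Lambda\rfloor,\qquad N=Lp.
\]
Note that $e\le J<p$ and $J\ge p/(2\Lambda)$.

Next we replace characters by polynomials. If $\psi$ has order $o$, let $t=\lfloor o/2\rfloor(p-1)/o$, and put $D=t+e$. Then $(p-1)/3\le t\le(p-1)/2$, so $p/4\le D\le3p/4$. For $x\in\F$, the value $\psi(x)$ determines $x^t$. The value $x^{(p-1)/M}$, for which there are $M+1$ possibilities, determines $\chi(x)$. By Lagrange interpolation, for each $(y,z)\in\Gamma$ there are $\lambda_0,\dots,\lambda_M\in\F$ such that
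\begin{equation}\label{eq:predict}
(y+s)^t=\sum_{j=0}^M\lambda_j(z+s)^{j(p-1)/M}
\end{equation}
for all but at most $Q^{-3}|\calS|$ elements $s\in\calS$. By \eqref{eq:S}, there are at most $Le/Q$ exceptions.

\subsection{A small space of derivatives}

For $\alpha\in\{0,\dots,M\}^L$, write
\[
W_\alpha(v,\ba)=\prod_{l=1}^L(v+a_l)^{\alpha_l(p-1)/M}.
\]
For $T\subseteq\{1,\dots,L\}$ of size $\ell$, let $\mathcal H_T$ be the space of polynomials in $\ba$ whose degree in $a_l$ is less than $Qe$ for $l\in T$, and less than $2e$ for $l\notin T$. Let $\calV\subseteq\F(v)^\Omega$ be the $\F(v)$-span of the vectors
\begin{equation}\label{eq:span}
\bigl(g(\ba)\,\partial_v^iW_\alpha(v,\ba)\bigr)_{\ba\in\Omega}
\qquad(|T|=\ell,\ g\in\mathcal H_T,\ \alpha\in\{0,\dots,M\}^L,\ 0\le i<J).
\end{equation}
Their entries are polynomials in $v$ of degree less than $N$. The next lemma follows \cite[Section 3.2]{Coc26}.

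\begin{lemma}\label{lem:small}
$\dim\calV\le\frac14(Qe/10)^L$.
\end{lemma}

\begin{proof}
Fix $T$ and $\alpha$, and extend the scalars of $\mathcal H_T$ to $\F(v)$. Let $P=\prod_l(v+a_l)$. Then $P\,\partial_vW_\alpha$ is $W_\alpha$ times a polynomial that is multilinear in $\ba$. Differentiating this identity shows that, for $i\ge1$, the polynomial $P\,\partial_v^iW_\alpha$ is a combination of lower derivatives of $W_\alpha$ with coefficients multilinear in $\ba$. So if $g\in\mathcal H_T$ is divisible by $P$, then $g\,\partial_v^iW_\alpha$ lies in $\sum_{i'<i}\mathcal H_T\,\partial_v^{i'}W_\alpha$.

The multiples of $P$ in $\mathcal H_T$ form a subspace of relative dimension at least $(1-1/(2e))^L\ge1-L/(2e)$. Hence the pair $(T,\alpha)$ contributes at most
\[
\bigl(1+JL/(2e)\bigr)\dim\mathcal H_T\le(2LJ/e)(2e)^LQ^\ell
\]
to the dimension. There are at most $2^L(M+1)^L\le(4M)^L$ pairs, and $2L\le2^L$. Therefore $\dim\calV\le(16M)^Le^{L-1}Q^\ell J$. Now use $Q^\ell<Q\cdot500^L$, together with the bound $J\le32eQ^{L-1}(2^{24}M)^{-L}$, which follows from \eqref{eq:L}. This gives
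\[
\dim\calV\le32\,(8000/2^{24})^L(Qe)^L\le\tfrac14(Qe/10)^L.\qedhere
\]
\end{proof}

\subsection{The auxiliary polynomials}

Let $\calG$ be the space of polynomials in $\F[\ba]$ of degree less than $e$ in each variable. For $\ba\in\Omega$, let $\ev(\ba)\in\F^{e^L}$ list the values at $\ba$ of the monomials in $\calG$. Consider the vectors
\begin{equation}\label{eq:rows}
u^i\prod_{l=1}^L(u+a_l)^D\cdot\ev(\ba)\qquad(\ba\in\Omega,\ 0\le i<8e).
\end{equation}
Our parameters satisfy the hypotheses of Theorem~\ref{thm:rank} below. It provides a set $\calR$ of at least $8e(Qe/10)^L$ pairs $(\ba,i)$ whose vectors \eqref{eq:rows} are linearly independent over $\F$.

Call a family $\mathbf c=(c_{\ba,i})$ of polynomials in $\F[v]$ \emph{admissible} if all its members have degree less than $N$, those with $(\ba,i)\notin\calR$ are zero, and for each $i$ the vector $(c_{\ba,i})_{\ba\in\Omega}$ is orthogonal to $\calV$. It is enough to test orthogonality against a basis of $\calV$ chosen from \eqref{eq:span}. Each test imposes at most $2N$ linear conditions over $\F$. By Lemma~\ref{lem:small}, the total number of conditions is at most $8e\cdot\dim\calV\cdot2N\le|\calR|N/2$. So the admissible families form an $\F$-space of dimension at least $|\calR|N/2$.

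For admissible $\mathbf c$ and $g\in\calG$, define
\[
F_{\mathbf c,g}(u,v)=\sum_{\ba,i}c_{\ba,i}(v)\,u^i\,g(\ba)\prod_{l=1}^L(u+a_l)^D.
\]
This has degree less than $N$ in each variable. Form the matrix $(F_{\mathbf c,g})$, whose rows run over a basis of the admissible families and whose columns run over a basis of $\calG$. Let $r$ be its rank over $\F(u,v)$.

\begin{lemma}\label{lem:r}
$r\ge e^L/(8LQ\cdot10^L)$.
\end{lemma}

\begin{proof}
Choose $r$ columns that span the column space. If $F_{\mathbf c,g}=0$ for these $r$ polynomials $g$, then $F_{\mathbf c,g}=0$ for all $g$, and so $\mathbf c=0$ by the choice of $\calR$. Comparing dimensions over $\F$ gives $|\calR|N/2\le rN^2$. Finally, $|\calR|>e^Lp/(4Q\cdot10^L)$ by \eqref{eq:L}.
\end{proof}

For $(y,z)\in\Gamma$, let $I_{y,z}$ be the ideal of $\F[u,v]$ generated by $(u-y)^e$ and $(v-z)^J$.

\begin{lemma}\label{lem:vanish}
For each $(y,z)\in\Gamma$ there is a subspace $\calG_y\subseteq\calG$, of codimension at most $r/2$, such that $F_{\mathbf c,g}\in I_{y,z}$ for all $g\in\calG_y$ and all admissible $\mathbf c$.
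\end{lemma}

\begin{proof}
Let $E_l\subseteq B_l$ be the set where \eqref{eq:predict} fails, so that $\sum_l|E_l|\le Le/Q$. Choose a basis of the polynomials in $a_l$ of degree less than $e$ in which all but at most $|E_l|$ elements vanish on $E_l$. Call the exceptional elements \emph{bad}. The products $g_1(a_1)\cdots g_L(a_L)$ of basis elements form a basis of $\calG$. Let $\calG_y$ be spanned by the products with at most $\ell$ bad factors. Its codimension is at most
\[
e^L\sum_{|T|=\ell+1}\ \prod_{l\in T}\frac{|E_l|}{e}
\le e^L\,\frac{(L/Q)^{\ell+1}}{(\ell+1)!}
\le\frac{e^L\,3^L}{Q\cdot500^L}\le\frac r2.
\]
The last step uses Lemma~\ref{lem:r} and $16L\cdot30^L\le500^L$.

Now let $g=\prod_lg_l$ be a basis element of $\calG_y$, and let $T$ be a set of size $\ell$ containing the positions of its bad factors. Since $D=t+e$, the binomial theorem gives
\[
(u+a)^D\equiv(y+a)^t\,\theta(u,a)\pmod{(u-y)^e},\qquad
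\theta(u,a)=\sum_{i<e}\binom Di(y+a)^{e-i}(u-y)^i.
\]
If $l\notin T$, then $g_l$ vanishes on $E_l$. So by \eqref{eq:predict}, for every $a\in B_l$,
\[
g_l(a)(u+a)^D\equiv\sum_{j=0}^M\lambda_j\,g_l(a)\theta(u,a)\,(z+a)^{j(p-1)/M}\pmod{(u-y)^e}.
\]
Here $g_l\theta$ has degree less than $2e$ in $a$. If $l\in T$, then on $B_l$ the function $a\mapsto g_l(a)(u+a)^D$ agrees with a polynomial in $a$ of degree less than $Qe$, with coefficients in $\F[u]$.

Multiply these expressions over all $l$. Modulo $(u-y)^e$, the function $\ba\mapsto g(\ba)\prod_l(u+a_l)^D$ on $\Omega$ is then an $\F[u]$-linear combination of functions $g'(\ba)W_\alpha(z,\ba)$ with $g'\in\mathcal H_T$. By Taylor's formula,
\[
W_\alpha(z,\ba)\equiv\sum_{i<J}\frac{(z-v)^i}{i!}\,\partial_v^iW_\alpha(v,\ba)\pmod{(v-z)^J}.
\]
So admissibility gives $\sum_\ba c_{\ba,i}(v)g'(\ba)W_\alpha(z,\ba)\equiv0\pmod{(v-z)^J}$ for every $i<8e$. Hence $F_{\mathbf c,g}\in I_{y,z}$.
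\end{proof}

Let $\Delta$ be a nonzero $r\times r$ minor of the matrix $(F_{\mathbf c,g})$, and put $\rho=\lceil r/2\rceil$. The polynomials $g$ that index its columns span a subspace of $\calG$, and this subspace meets each $\calG_y$ in dimension at least $\rho$. A change of basis in the subspace multiplies $\Delta$ by a nonzero constant. Therefore
\begin{equation}\label{eq:Delta}
\Delta\ne0,\qquad\deg_u\Delta,\ \deg_v\Delta\le2\rho N,\qquad
\Delta\in I_{y,z}^{\,\rho}\ \text{ for all }(y,z)\in\Gamma.
\end{equation}

\subsection{Reduction to curves of low degree}

The next step is a zero estimate of the kind used in Diophantine approximation.

\begin{lemma}\label{lem:bezout}
There are irreducible polynomials $h_i\in\Fbar[u,v]$, with $\partial_vh_i\ne0$ and $\sum_i\deg h_i\le16N/J$, such that all but at most $8N/e+32N^2/(eJ)$ points of $\Gamma$ are zeros of some $h_i$.
\end{lemma}

\begin{proof}
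Consider the irreducible factors $h$ of $\Delta$ over $\Fbar$, and write $\mu(h)$ for the multiplicity of $h$. Let the $h_i$ be those with $\partial_vh\ne0$ and $\mu(h)>\rho J/4$. Since $\deg\Delta\le4\rho N$, their degrees sum to at most $16N/J$.

Next suppose that $\partial_vh=0$ and $\mu(h)>\rho e/4$. Then $h\in\Fbar[u,v^p]$, and $\deg_vh\le8N/e<p$ because $e>8L$. So $h$ is a linear polynomial in $u$ alone. There are at most $8N/e$ such factors. Each vanishes at no more than one point of $\Gamma$, since these points have distinct first coordinates.

Let $\Delta_1$ be $\Delta$ with both kinds of factor removed. Let $\Gamma_1$ be the set of points of $\Gamma$ at which no removed factor vanishes. At a point $(y,z)\in\Gamma_1$, give $u-y$ weight $J$ and $v-z$ weight $e$. By \eqref{eq:Delta}, $\Delta_1$ has weighted order at least $\rho eJ$ there.

Let $h$ be an irreducible factor of $\Delta_1$, with multiplicity $\mu$. If $\partial_vh\ne0$, then $\mu\le\rho J/4$, and
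\[
\partial_v^{(\mu)}\Delta_1\equiv(\partial_vh)^\mu\,\Delta_1/h^\mu\not\equiv0\pmod h.
\]
If $\partial_vh=0$, then $\mu\le\rho e/4$. In this case $\partial_uh\ne0$, as $h$ is not a $p$th power, and in the same way $h$ does not divide $\partial_u^{(\mu)}\Delta_1$. In both cases the derivative lowers weighted orders by at most $\rho eJ/4$.

Since $\Fbar$ is infinite, some linear combination $\Delta_2$ of these derivatives is coprime to $\Delta_1$. It has weighted order at least $\rho eJ/2$ at each point of $\Gamma_1$. By Lemma~\ref{lem:mult} and B\'ezout's theorem, $|\Gamma_1|\cdot\rho^2eJ/2\le(4\rho N)^2$.
\end{proof}

\subsection{Predictable pairs on a curve}

\begin{lemma}\label{lem:curve}
Let $h\in\Fbar[u,v]$ be irreducible of degree $b$, with $\partial_vh\ne0$. Then $h$ vanishes at $O(Mb^3p/|\calS|)$ points of $\Gamma$.
\end{lemma}

\begin{proof}
The diagonal contains no point of $\Gamma$, so assume that $h(u,u)\ne0$. If the curve $h=0$ is not defined over $\F$, then its $\F$-points also lie on a distinct conjugate curve, and there are at most $b^2$ of them. So assume that $h\in\F[u,v]$. Let $Z$ be its set of zeros in $\F^2$, so that $|Z|\le bp$. For $0\le j<M$, write
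\[
\Theta_j(y,z)=\sum_{s\in\calS}\psi(s+y)\chi^j(s+z).
\]

Let $(y,z)\in\Gamma$ have predictor $\Psi$. We may assume that $|\Psi|\le1$. Then
\[
\mathrm{Re}\sum_{s\in\calS\setminus\{-z\}}\psi(s+y)\overline{\Psi(\chi(s+z))}\ge(1-2Q^{-3})|\calS|-2\ge|\calS|/2.
\]
On $\F^\times$ we can write $\overline{\Psi\circ\chi}=\sum_j\beta_j\chi^j$ with $\sum_j|\beta_j|^2\le1$. By the Cauchy--Schwarz inequality, $\sum_j|\Theta_j(y,z)|^2\ge|\calS|^2/4$. It therefore suffices to show, for each $j$, that
\begin{equation}\label{eq:moment}
\sum_{(y,z)\in Z}|\Theta_j(y,z)|^2=O(b^3p|\calS|).
\end{equation}

The polynomial $h(-s,v)$ is constant for at most $b$ values of $s$. The curve meets $\partial_vh=0$ in at most $b^2$ points, and it meets the diagonal in at most $b$ points. So for all but $3b^2$ values of $s$, there is $z_s\in\Fbar\setminus\{-s\}$ with $h(-s,z_s)=0$ and $\partial_vh(-s,z_s)\ne0$. Call $(s,s')\in\calS^2$ \emph{good} if $s$ is such a value and $s'\notin\{s,-z_s\}$. Only $O(b^2|\calS|)$ pairs are not good.

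Let $\omega$ be a character of order $p-1$, and write $\psi=\omega^{i_1}$ and $\chi^j=\omega^{i_2}$, where $0<i_1<p-1$. For a good pair, consider the function
\[
f=\Bigl(\frac{u+s}{u+s'}\Bigr)^{i_1}\Bigl(\frac{v+s}{v+s'}\Bigr)^{i_2}
\]
on the smooth projective model of the curve. At the smooth point $(-s,z_s)$, the function $u+s$ is a local parameter and the other three linear forms are nonzero. So $f$ has order $i_1$ there. The genus is at most $b^2$, and $f$ has at most $5b$ distinct zeros and poles. Singular points, points at infinity and zeros of the four linear forms account for $O(b^2)$ terms. Lemma~\ref{lem:weil} thus gives
\[
\sum_{(y,z)\in Z}\psi(s+y)\chi^j(s+z)\,\overline{\psi(s'+y)\chi^j(s'+z)}=O(b^2\sqrt p).
\]
For the remaining pairs we bound this sum by $bp$. The left side of \eqref{eq:moment} is therefore $O(b^2\sqrt p\,|\calS|^2+b^3p|\calS|)$. Since $|\calS|\le\sqrt p$, this proves \eqref{eq:moment}.
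\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seeds}]
We have $N/J\le2L\Lambda$, and \eqref{eq:S} gives $N/e\le6QL^2p/|\calS|$. By Lemmas~\ref{lem:bezout} and~\ref{lem:curve},
\[
|\Gamma|=O\bigl((QL^3\Lambda+ML^3\Lambda^3)\,p/|\calS|\bigr).
\]
Both $QL^3$ and $ML^3$ are at most $\Lambda$, so \eqref{eq:goal} follows.
\end{proof}

\section{A Rank Estimate}\label{sec:rank}

It remains to prove the following theorem. This section does not depend on Sections~\ref{sec:ext} and~\ref{sec:seeds}, apart from the notation in \eqref{eq:rows}.

\begin{theorem}\label{thm:rank}
Let $e,L,Q,D$ be positive integers with
\[
Q\ge10,\qquad Qe\ge4L,\qquad 8eQ^L\le p/4,\qquad p/4\le D\le3p/4.
\]
Let $B_1,\dots,B_L\subseteq\F$ be disjoint sets of size $Qe$. Then the $8e(Qe)^L$ vectors \eqref{eq:rows} span a space of dimension at least $8e(Qe/10)^L$ over $\F$.
\end{theorem}

We will study the differential operators that annihilate these vectors. If the vectors had small rank, there would be many such operators of low degree. On the other hand, we show that their leading coefficients satisfy many linear conditions at each point $u=-b$ with $b\in B_l$, and that the conditions at different points are almost independent.

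\subsection{Conditions at different points}

The first lemma is a form of the Wronskian argument of Guruswami and Kopparty \cite{GK16}.

\begin{lemma}\label{lem:design}
Let $H>e$ be an integer, and suppose that $w=Q(H-e)\le p$. Let $B\subseteq\F$ have size $Qe$. If $g\in\F[u,a]$ is nonzero, $\deg_ag<e$, and $(u+b)^H$ divides $g(u,b)$ for every $b\in B$, then $\deg_ug\ge w$.
\end{lemma}

\begin{proof}
Suppose that $\deg_ug<w$. Let $B_0$ be the set of $b\in B$ with $g(u,b)=0$, and write $g=g_1\prod_{b\in B_0}(a-b)$. The coefficients of $g_1$, as a polynomial in $a$, span a subspace of $\F[u]$ of some dimension $d$ with $1\le d\le e-|B_0|$. The Wronskian of a basis of this subspace is nonzero and has degree less than $dw$.

For $b\in B\setminus B_0$, we may take $g_1(u,b)$ as the first basis element. This shows that $(u+b)^{H-e}$ divides the Wronskian. Hence $(Qe-|B_0|)(H-e)<(e-|B_0|)Q(H-e)$, which is false.
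\end{proof}

For $T\subseteq\{1,\dots,L\}$, let $\calG_T$ be the space of polynomials in the variables $a_l$, $l\in T$, of degree less than $e$ in each.

\begin{lemma}\label{lem:tensor}
Let $H$ and $w$ be as in Lemma~\ref{lem:design}, and let $|T|=j\ge1$. Suppose that $g\in\F[u]\otimes\calG_T$ is nonzero, and that $(u+b)^H$ divides $g|_{a_l=b}$ for all $l\in T$ and $b\in B_l$. Then $\deg_ug\ge jw$.
\end{lemma}

\begin{proof}
Let $K_l\subseteq\F[u]\otimes\calG_{\{l\}}$ be the $\F[u]$-module defined by the divisibility conditions for $B_l$. It contains all multiples of $\pi_l=\prod_{b\in B_l}(u+b)^H$ in $\F[u]\otimes\calG_{\{l\}}$. Choose a reduced basis of each $K_l$. By Lemma~\ref{lem:design}, its elements have degree at least $w$ in $u$. The products of one basis element for each $l\in T$ are again reduced, and have degree at least $jw$. So every nonzero element of the module $K$ that they generate has degree at least $jw$.

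The hypothesis for a single $l$ implies that $g\prod_{l'\in T\setminus\{l\}}\pi_{l'}$ lies in $K$. Since the blocks are disjoint, these $j$ multipliers generate the unit ideal. Hence $g\in K$.
\end{proof}

\subsection{Conditions at one point}

It is classical that the leading coefficient of a differential equation vanishes at any point where a solution vanishes to very high order. We need a version for vectors. The proof inverts $\partial$, as is done in the microlocal theory of differential operators.

\begin{lemma}\label{lem:local}
Let $H\ge2$ be even, let $0\le r\le D$, and suppose that $D+H<p$. Let $\bff_1,\dots,\bff_K\in\F[x]^d$, and let $R$ be the dimension of their $\F$-span modulo $x^{H/2}$. Consider all tuples $\bg_0,\dots,\bg_r\in\F[x]^d$ such that
\begin{equation}\label{eq:kill}
\sum_{i=0}^r\bg_i\cdot\partial^i(x^D\bff_\nu)=0\qquad(1\le\nu\le K).
\end{equation}
Then the residues of the vectors $\bg_r$ form a subspace of $(\F[x]/x^H)^d$ of codimension at least $R$.
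\end{lemma}

\begin{proof}
Let $V=x^{D-r}\F[x]/x^{D-r+H}\F[x]$. Define $\mathcal I$ on $V$ by $\mathcal Ix^\mu=x^{\mu+1}/(\mu+1)$. This makes sense because $1\le\mu+1<p$ for the exponents $\mu$ of the basis of $V$. Checking on monomials gives $x\mathcal I=\mathcal I(x+\mathcal I)$. It also gives $\partial^i(x^Df)=\mathcal I^{r-i}\partial^r(x^Df)$ in $V$, for $f\in\F[x]$ and $i\le r$.

For $1\le\sigma\le d$, let $\xi_\sigma\in V^K$ list the $\sigma$th coordinates of $\partial^r(x^D\bff_1),\dots,\partial^r(x^D\bff_K)$. Let $\mathcal M$ be the smallest subspace of $V^K$ that contains every $\xi_\sigma$ and is stable under $x$ and $\mathcal I$. By the commutation relation, $\mathcal{IM}$ is also stable under both. Hence the map
\[
(\F[x]/x^H)^d\to\mathcal M/\mathcal{IM},\qquad(g_\sigma)\mapsto\sum_\sigma g_\sigma\xi_\sigma
\]
is onto. In \eqref{eq:kill}, the terms with $i<r$ give an element of $\mathcal{IM}$, so $\bg_r$ is in the kernel of this map. The required codimension is therefore at least
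\[
\dim\mathcal M/\mathcal{IM}=\dim\ker(\mathcal I|_{\mathcal M}).
\]

Let $\phi_{\sigma,i}\in\F^K$ list the coefficients of $x^i$ in the $\sigma$th coordinates of $\bff_1,\dots,\bff_K$. Since row rank equals column rank, the $\phi_{\sigma,i}$ with $i<H/2$ span a space of dimension $R$. We have
\[
\xi_\sigma=\sum_{i<H}\frac{(D+i)!}{(D+i-r)!}\,x^{D-r+i}\,\phi_{\sigma,i},
\]
and every scalar here is nonzero in $\F$. The operator $x-(\mu+1)\mathcal I$ kills $x^\mu$, and sends each other basis monomial $x^{\mu'}$ to a nonzero scalar times $x^{\mu'+1}$.

Fix $i<H/2$. Applying $i$ such operators in turn, we remove the terms $0,\dots,i-1$ of $\xi_\sigma$. The lowest remaining term is then a nonzero scalar times $x^{D-r+2i}\phi_{\sigma,i}$. Multiplying by $x^{H-1-2i}$ kills all higher terms, so $x^{D-r+H-1}\phi_{\sigma,i}\in\mathcal M$. These vectors are killed by $\mathcal I$, and they span a space of dimension $R$.
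\end{proof}

\subsection{The induction (Proof of Theorem~\ref{thm:rank})}

For $T\subseteq\{1,\dots,L\}$, a \emph{$T$-vector} is a vector of the form
\[
\bff=u^i\prod_{l\in T}(u+a_l)^D\cdot\ev_T(\ba)\qquad\Bigl(\ba\in\prod_{l\in T}B_l,\ 0\le i<8e\Bigr),
\]
where $\ev_T(\ba)$ lists the values of the monomials in $\calG_T$. Put $h_j=8eQ^j$. For $|T|=j$, let $A_T$ be the matrix with one row $(\bff,\partial\bff,\dots,\partial^{h_j-1}\bff)$ for each $T$-vector $\bff$, and let $\rho_T$ be its rank over $\F(u)$. We prove by induction on $j$ that
\begin{equation}\label{eq:induct}
\rho_T\ge10^{-j}e^jh_j.
\end{equation}
Vectors whose rows are independent over $\F(u)$ are independent over $\F$, so the case $j=L$ gives the theorem.

For $j=0$, the matrix $A_T$ is the Wronskian matrix of $1,u,\dots,u^{8e-1}$, which has full rank. Now let $j\ge1$, and put
\[
h=h_{j-1},\qquad H=4h,\qquad w=Q(H-e),\qquad\rho_0=10^{-(j-1)}e^{j-1}h.
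\]
We have $h_j\le p/4\le D$, $w\le4h_j\le p$, and $H\le p/10$. So Lemma~\ref{lem:tensor} applies, and Lemma~\ref{lem:local} applies for every $r<h_j$.

\medskip\noindent{\bf Step 1: ranks at the special points.}
For $l\in T$ and $b\in B_l$, let $R_b$ be the dimension of the $\F$-span of the $(T\setminus\{l\})$-vectors modulo $(u+b)^{2h}$. We claim that
\begin{equation}\label{eq:special}
\sum_{b\in B_l}R_b\ge\tfrac34Qe\rho_0.
\end{equation}
Write $\rho=\rho_{T\setminus\{l\}}$, so that $\rho\ge\rho_0$ by induction. Choose a nonzero $\rho\times\rho$ minor of $A_{T\setminus\{l\}}$. Each of its rows is divisible by the corresponding product $\prod_{l'\in T\setminus\{l\}}(u+a_{l'})^{D-h}$. This product does not vanish at $u=-b$ for any $b\in B_l$. After we divide it out, the entries have degree less than $8e+(j-1)h\le jh$. So the minor has at most $\rho jh$ zeros in $-B_l$, counted with multiplicity.

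Fix $b\in B_l$. After a constant invertible change of the $\rho$ chosen vectors, at least $\rho-R_b$ of them are divisible by $(u+b)^{2h}$. Their rows are divisible by $(u+b)^h$. Hence $\sum_b(\rho-R_b)h\le\rho jh$, that is, $\sum_bR_b\ge(Qe-j)\rho$. Since $j\le Qe/4$, this proves \eqref{eq:special}.

\medskip\noindent{\bf Step 2: many annihilating operators.}
Let $\mathcal C$ be the space of elements of $\F[u]\otimes\calG_T$ of degree less than $jw$ in $u$. We identify each element with its vector of coefficients in $\F[u]^{e^j}$, so that $\bg\cdot\ev_T(\ba)=\bg(u,\ba)$. Consider the operators
\[
\bff\mapsto\sum_{i<h_j}\bg_i\cdot\partial^i\bff\qquad(\bg_i\in\mathcal C).
\]
Let $\mathcal K\subseteq\mathcal C^{h_j}$ be the subspace of those that kill every $T$-vector.

An operator lies in $\mathcal K$ as soon as it kills $\rho_T$ vectors whose rows form a basis of the row space of $A_T$. Its value on a $T$-vector is $\prod_{l\in T}(u+a_l)^{D-h_j}$ times a polynomial of degree less than $jw+jh_j+8e\le6jh_j$. Therefore
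\begin{equation}\label{eq:upper}
\operatorname{codim}\mathcal K\le6jh_j\,\rho_T.
\end{equation}

\medskip\noindent{\bf Step 3: few leading coefficients.}
Send $\bg\in\mathcal C$ to the list of residues of $\bg|_{a_l=b}$ modulo $(u+b)^H$, for $l\in T$ and $b\in B_l$. By Lemma~\ref{lem:tensor}, this map is injective. Its target has dimension
\[
j\cdot Qe\cdot He^{j-1}=\dim\mathcal C+jQe^{j+1}.
\]
For $r<h_j$, let $\mathcal C_r\subseteq\mathcal C$ consist of the coefficients $\bg_r$ of the operators in $\mathcal K$ of order at most $r$. Setting $a_l=b$ in such an operator gives an operator that kills $(u+b)^D\bff$ for every $(T\setminus\{l\})$-vector $\bff$. Apply Lemma~\ref{lem:local} with $x=u+b$. It confines the residue of $\bg_r|_{a_l=b}$ to a subspace of codimension at least $R_b$. By injectivity and \eqref{eq:special},
\[
\dim\mathcal C-\dim\mathcal C_r\ge\sum_{l\in T}\sum_{b\in B_l}R_b-jQe^{j+1}\ge jQe\bigl(\tfrac34\rho_0-e^j\bigr).
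\]
Since $Q\ge10$, we have $\rho_0\ge8e^j$, so the right side is at least $\frac58jQe\rho_0$. Filtering $\mathcal K$ by order gives $\dim\mathcal K=\sum_r\dim\mathcal C_r$. Hence
\begin{equation}\label{eq:lower}
\operatorname{codim}\mathcal K\ge\tfrac58\,jh_j\,Qe\rho_0.
\end{equation}

Comparing \eqref{eq:upper} and \eqref{eq:lower}, we obtain
\[
\rho_T\ge\tfrac5{48}\,Qe\rho_0\ge\tfrac1{10}\,Qe\rho_0=10^{-j}e^jh_j.
\]
This proves \eqref{eq:induct}, and with it Theorem~\ref{thm:rank}.\qed

\section{Future Directions}

The main open question is whether \eqref{eq:def} has small error below rate $1/2$ over prime fields. Our argument needs polynomials of degree less than $e$ that vanish on Eve's errors in a block of size $Qe$, with $Q$ large. It therefore says nothing about a predictor that is only slightly better than chance.

One may also ask whether weak non-malleability holds for min-entropy $O(\log\log p)$. We stop at about $\sqrt{\log p}$ because several steps lose a constant factor for each coordinate of the grid. Finally, we treat a single tampered seed. We do not know whether the theorem extends, at every entropy rate, to an adversary who sees the outputs on several tampered seeds.

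\begin{thebibliography}{DLWZ14}

\bibitem[BBR88]{BBR88}
C.~H. Bennett, G.~Brassard and J.-M. Robert.
Privacy amplification by public discussion.
\emph{SIAM J. Comput.}, 17:210--229, 1988.

\bibitem[CG88]{CG88}
B.~Chor and O.~Goldreich.
Unbiased bits from sources of weak randomness and probabilistic communication complexity.
\emph{SIAM J. Comput.}, 17:230--261, 1988.

\bibitem[CGL16]{CGL16}
E.~Chattopadhyay, V.~Goyal and X.~Li.
Non-malleable extractors and codes, with their many tampered extensions.
In \emph{STOC}, 2016. arXiv:1505.00107.

\bibitem[Coc26]{Coc26}
A.~Cochrane.
Breaking the square-root barrier for Paley cliques and bilinear character sums.
arXiv:2612.36673, 2026.

\bibitem[CRS14]{CRS14}
G.~Cohen, R.~Raz and G.~Segev.
Nonmalleable extractors with short seeds and applications to privacy amplification.
\emph{SIAM J. Comput.}, 43:450--476, 2014.

\bibitem[DLWZ14]{DLWZ14}
Y.~Dodis, X.~Li, T.~D. Wooley and D.~Zuckerman.
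Privacy amplification and non-malleable extractors via character sums.
\emph{SIAM J. Comput.}, 43:800--830, 2014. arXiv:1102.5415.

\bibitem[DW09]{DW09}
Y.~Dodis and D.~Wichs.
Non-malleable extractors and symmetric key cryptography from weak secrets.
In \emph{STOC}, 2009.

\bibitem[Ful89]{Ful89}
W.~Fulton.
\emph{Algebraic Curves}. Addison-Wesley, 1989.

\bibitem[GK16]{GK16}
V.~Guruswami and S.~Kopparty.
Explicit subspace designs.
\emph{Combinatorica}, 36:161--185, 2016.

\bibitem[HP21]{HP21}
B.~Hanson and G.~Petridis.
Refined estimates concerning sumsets contained in the roots of unity.
\emph{Proc. London Math. Soc.}, 122:353--358, 2021.

\bibitem[Li12]{Li12}
X.~Li.
Non-malleable extractors, two-source extractors and privacy amplification.
In \emph{FOCS}, 2012. arXiv:1112.1045.

\bibitem[Li23]{Li23}
X.~Li.
Two source extractors for asymptotically optimal entropy, and (many) more.
In \emph{FOCS}, 2023. arXiv:2303.06802.

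\bibitem[Li26]{Li26}
X.~Li.
Asymptotically optimal two source extractors for arbitrary constant entropy rate.
arXiv:2611.32086, 2026.

\bibitem[Per69]{Per69}
G.~I. Perel'muter.
Estimate of a sum along an algebraic curve.
\emph{Mat. Zametki}, 5:373--380, 1969.

\bibitem[Ste69]{Ste69}
S.~A. Stepanov.
On the number of points of a hyperelliptic curve over a finite prime field.
\emph{Math. USSR-Izv.}, 3:1103--1114, 1969.

\bibitem[Wei48]{Wei48}
A.~Weil.
On some exponential sums.
\emph{Proc. Nat. Acad. Sci. USA}, 34:204--207, 1948.

\end{thebibliography}

\end{document}
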